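# Contextual Bandits under Many Latent Reward Scales

Claude

*Autonomous unpublished manuscript*

***Abstract*—A bandit that minimises running time across a fleet of machines sees its rewards multiplied by an unknown factor on each machine. Existing methods estimate these factors, and their regret bounds grow as $\sqrt{MT}$ for $M$ machines and $T$ rounds. This paper determines when that cost can be avoided in polynomial time. If mean rewards have a known sign and are bounded away from zero, as is typical of running times, a simple algorithm attains the minimax regret $\tilde O(d\sqrt T)$ in dimension $d$. It performs no recalibration, and an adversary may change the scale and the arms in every round. If only the sign is known, a coarse recalibration gives $\tilde O((d+d^{2/3}M^{1/6})\sqrt T)$. Under the noisy XOR assumption, the exponent $1/6$ is optimal for polynomial-time learners, and without a known sign the cold-start exponent $1/2$ is optimal. Both barriers are computational: the hard instances admit regret $\tilde O(\sqrt{dT})$ in exponential time.**

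***Index Terms*—contextual bandits, latent reward scaling, recalibration, computational lower bounds**

## I. Introduction

Linear contextual bandits achieve regret $\tilde O(d\sqrt T)$ on arbitrary sequences of arm sets [1]. In applications such as index selection [2], rewards are derived from elapsed time. The same decision then earns different rewards on different hardware, even when the ranking of decisions is unchanged.

Oetomo, Perera, Borovica-Gajic and Rubinstein [3] modelled this effect by one latent factor $\kappa$ between pre-training and deployment. They estimate $\kappa$ in a recalibration phase, and their Remark 1 leaves the best duration of that phase to future bandit designs. A service running on many machines meets a new factor on each, and on shared hardware the factor may change with every query. The underlying question is whether recalibration must be paid for again each time.

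Earlier work does not answer it. Cold-starting every machine costs $\tilde O(d\sqrt{MT})$. For machines run in parallel, the rank-one case of multi-task representation learning gives $\tilde O(d\sqrt T+\sqrt{dMT})$ [4]. Both bounds are vacuous when $M=T$. Warm-start analyses such as [5], [6] keep the deployment parameter fixed. Lykouris, Mirrokni and Paes Leme [7] allow adversarial scaling, but without contexts.

More general methods need stronger assumptions or more time. EXP4 [8] over a net of parameters tolerates any scales, at a cost exponential in $d$. The efficient adversarial algorithm of [9] needs i.i.d. arm sets and a scale chosen independently of the current set. The single-index method of [10] needs one fixed link and a known context density. The monotone-reward algorithm of [11] is efficient, but is only guaranteed to beat random play. The closest positive results concern a latent *additive* offset, which can be removed by centring the actions [12], [13].

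We show that a latent *multiplicative* factor can also be removed, by orthogonalising the arms against the learner's own forecast. The price depends on what is known about the zero of the reward scale.

| Mean rewards | Polynomial-time regret | Optimality |
|---|---|---|
| known sign, bounded away from zero | $\tilde O(d\sqrt T)$ (Theorem 4) | minimax |
| known sign | $\tilde O((d+d^{2/3}M^{1/6})\sqrt T)$ (Theorem 5) | exponent $1/6$ (Theorem 6) |
| unknown sign | $\tilde O(d\sqrt{MT})$ (cold start) | exponent $1/2$ (Theorem 6) |

The upper bounds are unconditional. The lower bounds in the last two rows assume that noisy XOR is hard, and hold even if all scales agree to within one per cent.

## II. Background: Linear Bandits with Latent Scales

Fix an unknown $\theta\in\mathbb R^d$ with $\|\theta\|\le1$, and let $T\ge2$. At round $t=1,\dots,T$ the learner:

1) sees a machine label $m_t\in[M]$ and a finite arm set $\mathcal X_t$ in the unit ball;
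2) pulls an arm $x_t\in\mathcal X_t$; and
3) receives a reward $r_t$ which, given the past and $x_t$, satisfies
$$\mathbb E[r_t]=\kappa_t\langle\theta,x_t\rangle,\qquad \mathbb E[r_t^2]\le\kappa_t. \tag{1}$$

Here $\kappa_t=\kappa(m_t)\in[0,1]$ is the unobserved scale of machine $m_t$. An adaptive adversary chooses the labels and arm sets, and fixes each scale by the time its machine first appears. Taking $M=T$ allows a new scale in every round. The regret is
$$Reg(T)=\mathbb E\sum_{t=1}^T\kappa_t\Big(\max_{x\in\mathcal X_t}\langle\theta,x\rangle-\langle\theta,x_t\rangle\Big).$$

The second condition in (1) holds if $r_t$ is $\kappa_t$ times a reward with second moment at most one. It also holds if all rewards lie in $[0,1]$, or all in $[-1,0]$. When the scales are bounded below, a fixed change of unit makes it hold for additive noise of bounded variance.

*a) Sign and floor:* An instance has *sign* $\sigma\in\{\pm1\}$ if $\sigma\langle\theta,x\rangle\ge0$ for every offered arm. It has *floor* $h\in(0,1]$ if moreover $\sigma\langle\theta,x\rangle\ge h$. Negated running times have $\sigma=-1$. These conditions concern means only.

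*b) Warm start:* As in [3], the learner may hold a pre-trained unit vector $\hat\mu$. The *drift* $S\le1$ is the distance from $\theta$ to the line through $\hat\mu$. Without pre-training, $\hat\mu$ is arbitrary.

*c) Optimal design:* For a finite family $(y_i)$ in $\mathbb R^d$, one can compute in polynomial time a distribution $\nu$ such that
$$\langle v,y_j\rangle^2\le2d\sum_i\nu_i\langle v,y_i\rangle^2\quad\text{for all }v,j. \tag{2}$$
This is the approximate Kiefer–Wolfowitz theorem [14, Ch. 21]. We count convex projections as polynomial-time operations and ignore rounding. We write $\|v\|_V^2=v^TVv$.

## III. Learning under Many Latent Scales

### A. A Second-Order Update

Algorithm 1 is a projected second-order perceptron [15], or online Newton step [16]. We use two independent copies of it.

**Algorithm 1** Second-Order Update

> **State:** a vector $\omega'$ and a positive definite matrix $V$
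> **Predict**$(\Omega)$: return $\omega\leftarrow\arg\min_{v\in\Omega}\|v-\omega'\|_V$
> **Update**$(g)$: $V\leftarrow V+gg^T$, then $\omega'\leftarrow\omega+V^{-1}g$

**Lemma 1.** *Suppose that each $\Omega_t$ is closed, convex and contains $\omega_\star$, and that $\langle\omega_t,g_t\rangle=0$ for all $t$. Then*
$$\sum_{t=1}^T\big(2\langle\omega_\star,g_t\rangle-\langle\omega_\star,g_t\rangle^2\big)\le\|\omega_1'-\omega_\star\|_{V_1}^2+\log\frac{\det V_{T+1}}{\det V_1}.$$

*Proof.* Expanding the square and using $\langle\omega_t,g_t\rangle=0$ gives
$$\|\omega'_{t+1}-\omega_\star\|^2_{V_{t+1}}=\|\omega_t-\omega_\star\|^2_{V_t}+\langle\omega_\star,g_t\rangle^2-2\langle\omega_\star,g_t\rangle+\|g_t\|^2_{V_{t+1}^{-1}}.$$
Projection ensures $\|\omega_t-\omega_\star\|_{V_t}\le\|\omega'_t-\omega_\star\|_{V_t}$. The last term equals $1-\det V_t/\det V_{t+1}\le\log(\det V_{t+1}/\det V_t)$. Sum over $t$. □

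### B. Removing the Scale by Orthogonalisation

A single reward cannot determine $\kappa_t$. Algorithm 2 therefore learns only the part of the reward function that no multiple of its forecast explains. It isolates that part using its own sampling distribution.

**Algorithm 2** Bandit under Latent Scales

> **Require:** sign $\sigma$, warm start $\hat\mu$, $\lambda\ge1$, rates $\gamma_t>0$
>
> Start Algorithm 1 at $\omega'=\hat\mu$ and $V=\hat\mu\hat\mu^T+\lambda(I-\hat\mu\hat\mu^T)$. In round $t$:
> 1. $\theta_t\leftarrow$ Predict$(\{v:\sigma\langle v,x\rangle\ge0\text{ for all }x\in\mathcal X_t\})$.
> 2. Put $f(x)=\langle\theta_t,x\rangle$ and choose $\hat x_t\in\arg\max_{\mathcal X_t}f$.
> 3. Put $\Delta(x)=\dfrac{f(\hat x_t)-f(x)}{|f(\hat x_t)|}$ and $a(x)=\dfrac d{d+\gamma_t\Delta(x)}$.
> 4. Find $\nu$ satisfying (2) for the vectors $\sqrt{a(x)}\,x$, $x\in\mathcal X_t$.
> 5. Put $\pi(x)=\nu(x)a(x)/2$ for $x\ne\hat x_t$, with the remaining mass on $\hat x_t$.
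> 6. Pull $x_t\sim\pi$ and observe $r_t$.
> 7. Put $b=\mathbb E_\pi[f(x)x]/\mathbb E_\pi[f(x)^2]$ and $g_t=r_t\,(x_t-f(x_t)b)$. Update$(g_t)$.

We take $0/0=0$ in lines 3 and 7, and a positive number divided by zero is $\infty$. Arms with $\Delta(x)=\infty$ are never pulled. Each round takes time polynomial in $d$ and $|\mathcal X_t|$.

Line 7 is a multiplicative counterpart of action centring [12], [13], and is related to quasi-differencing in panel data [17]. Lines 3–5 combine inverse weighting of relative gaps [18] with the reweighted designs of [19]. They ensure that $\pi(\hat x_t)\ge1/2$, and that for every $v$ and every arm $x$ with $\Delta(x)<\infty$,
$$\mathbb E_\pi\Delta\le d/\gamma_t,\qquad \langle v,x\rangle^2\le4\big(d+\gamma_t\Delta(x)\big)\,\mathbb E_{x'\sim\pi}\langle v,x'\rangle^2. \tag{3}$$

For the analysis of round $t$, define
$$\ell(x)=\langle\theta,x\rangle,\quad c=\langle\theta,b\rangle,\quad e=\ell-cf,\quad \varepsilon_t^2=\mathbb E_\pi e^2,\quad s_t=c\,|f(\hat x_t)|.$$
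The function $cf$ is the projection of $\ell$ onto $f$ in $L^2(\pi)$. Hence the residual $e$ is linear in $x$ and satisfies $\mathbb E_\pi[fe]=0$. Since $f\ell\ge0$ on $\mathcal X_t$, we have $c\ge0$. Since $\pi(\hat x_t)\ge1/2$,
$$\big|s_t-|\ell(\hat x_t)|\big|\le|e(\hat x_t)|\le\sqrt2\,\varepsilon_t. \tag{4}$$

**Lemma 2.** *On any instance with sign $\sigma$, and for any rates $\gamma_t$ chosen before the pull,*
$$\mathbb E\sum_{t=1}^T\kappa_t\varepsilon_t^2\le\mathcal E:=4+\lambda S^2+\log(1+T)+d\log\Big(1+\frac T{\lambda d}\Big).$$

*Proof.* Either $\langle\theta_t,b\rangle=1$, or $f$ vanishes on the support of $\pi$. In both cases $\langle\theta_t,g_t\rangle=0$, so Lemma 1 applies with $\omega_\star=\theta$.

We have $\langle\theta,g_t\rangle=r_te(x_t)$. Let $\mathbb E_t$ condition on everything before the pull, including $\kappa_t$. By (1),
$$\mathbb E_t\langle\theta,g_t\rangle=\kappa_t\mathbb E_\pi[\ell e]=\kappa_t\varepsilon_t^2,\qquad \mathbb E_t\langle\theta,g_t\rangle^2\le\kappa_t\varepsilon_t^2.$$
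Thus the left side of Lemma 1 has expectation at least $\mathbb E\sum_t\kappa_t\varepsilon_t^2$.

On the right side, $\|\hat\mu-\theta\|_{V_1}^2\le4+\lambda S^2$. Each coordinate of $x-f(x)b$ is the residual of an orthogonal projection in $L^2(\pi)$, so $\mathbb E_t\|g_t\|^2\le\mathbb E_\pi\|x\|^2\le1$. Apply Hadamard's inequality in an orthonormal basis containing $\hat\mu$, and then Jensen's inequality. This bounds the expected log-determinant ratio by the last two terms of $\mathcal E$. □

### C. Coarse Recalibration

With a floor, a constant rate $\gamma_t$ will suffice. Without one, the rate should follow the size of the greedy arm's reward. We estimate that size when the scales lie in $[1/2,1]$. Any other fixed positive lower bound changes only constants.

Run a second copy of Algorithm 1 on
$$\Omega=\{\vartheta\in\mathbb R^d:\|\vartheta\|\le1\}\times[1,2]^M,$$
starting at $\omega'=(0,1,\dots,1)$ and $V=I$. Its target is $\omega_\star=(\theta,1/\kappa(1),\dots,1/\kappa(M))$. Given its prediction $(\vartheta_t,u_t)$, put
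$$y_t=\frac{\langle\vartheta_t,\hat x_t\rangle}{u_t(m_t)},\qquad H_t=\max\{|y_t|,h_0\},\qquad h_0=\sqrt{\frac{d+M}T}.$$
After the pull, update this copy with
$$G_t=\tfrac18\,\mathbb 1\{x_t=\hat x_t\}\,(r_t-y_t)\,(\hat x_t,\,-y_t\mathbf e_{m_t}),$$
where $\mathbf e_m$ is the $m$th basis vector of $\mathbb R^M$.

By the definition of $y_t$, the vector $G_t$ is orthogonal to $(\vartheta_t,u_t)$. Write $\xi_t=\kappa_t\ell(\hat x_t)-y_t$. Since $|y_t|\le1$, the conditional second moment of $r_t-y_t$ is at most 4. Therefore
$$\mathbb E_t\langle\omega_\star,G_t\rangle=\frac{\pi(\hat x_t)\xi_t^2}{8\kappa_t},\qquad \mathbb E_t\langle\omega_\star,G_t\rangle^2\le\frac{\pi(\hat x_t)\xi_t^2}{16\kappa_t^2}\le\frac{\pi(\hat x_t)\xi_t^2}{8\kappa_t},$$
and $\mathbb E_t\|G_t\|^2\le1$. Lemma 1 gives
$$\mathbb E\sum_t\xi_t^2\le16\big(1+M+(d+M)\log(1+T)\big). \tag{5}$$

This error grows linearly with $M$. It will affect only how much the learner explores, since arms are still ranked by the first copy.

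### D. Regret Analysis

Let $\mathrm{reg}_t=\max_{\mathcal X_t}\ell-\mathbb E_\pi\ell$, so that $Reg(T)=\mathbb E\sum_t\kappa_t\,\mathrm{reg}_t$.

**Lemma 3.** *On any instance with sign $\sigma$,*
$$\mathrm{reg}_t\le\frac{s_td}{\gamma_t}+3\varepsilon_t\sqrt d+\min\Big\{2\varepsilon_t\sqrt{\gamma_t},\ \frac{\gamma_t\varepsilon_t^2}{s_t}\Big\},$$
*where the second entry of the minimum is omitted if $s_t=0$.*

*Proof.* Drop the index $t$. Whenever $\Delta(x)<\infty$, we have $\ell(x)=cf(\hat x)-s\Delta(x)+e(x)$. By (3),
$$\mathbb E_\pi\ell\ge cf(\hat x)-sd/\gamma-\varepsilon.$$
Let $x^\star$ be optimal and put $X=\ell(x^\star)-cf(\hat x)$. It suffices to bound $X$ by $2\varepsilon\sqrt d$ plus the minimum.

If $\Delta^\star=\Delta(x^\star)$ is finite, applying (3) to the linear function $e$ gives
$$X\le2\varepsilon\sqrt d+2\varepsilon\sqrt{\gamma\Delta^\star}-s\Delta^\star. \tag{6}$$
When $s>0$ all gaps are finite, and maximising over $\Delta^\star$ yields $X\le2\varepsilon\sqrt d+\gamma\varepsilon^2/s$.

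The other entry uses the sign. If $\sigma=1$, then $\Delta^\star\le1$ and (6) gives $X\le2\varepsilon\sqrt d+2\varepsilon\sqrt\gamma$. If $\sigma=-1$, then $\ell(x^\star)\le0$, so $X\le s$. This settles the case $s=0$. For $s>0$, use $\min\{s,\gamma\varepsilon^2/s\}\le\varepsilon\sqrt\gamma$. □

**Theorem 4.** *On any instance with sign $\sigma$ and floor $h$, Algorithm 2 with $\gamma_t=\gamma=\sqrt{dTh/\mathcal E}$ satisfies*
$$Reg(T)\le13\sqrt{dT\mathcal E/h}.$$
*Any known upper bound on $S$ may be used in $\mathcal E$. In particular, $\lambda=1$ gives*
$$Reg(T)=O\big(d\sqrt{T\log T/h}\big).$$
*The algorithm does not use the machine labels, and the scales may change in every round.*

*Proof.* We show that $Reg(T)\le4dT/\gamma+9\gamma\mathcal E/h$. Since $\mathrm{reg}_t\le1$, we may assume $\gamma\ge d$. Then (4) gives $s_td/\gamma\le d/\gamma+2\varepsilon_t$.

If $s_t\ge h/2$, the minimum in Lemma 3 is at most $2\gamma\varepsilon_t^2/h$. Otherwise (4) and the floor force $\varepsilon_t\ge h/3$, so the minimum is at most $2\varepsilon_t\sqrt\gamma\le6\gamma\varepsilon_t^2/h$. Hence
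$$\mathrm{reg}_t\le\frac d\gamma+5\varepsilon_t\sqrt d+\frac{6\gamma\varepsilon_t^2}h\le\frac{4d}\gamma+\frac{9\gamma\varepsilon_t^2}h.$$
Multiply by $\kappa_t\le1$, sum, and apply Lemma 2. □

For a small constant $h$, this matches up to $\sqrt{\log T}$ the $\Omega(d\sqrt T)$ lower bound for a single *known* scale [20]. That lower bound persists with a floor, as one sees by adding a constant feature and shifting the rewards.

**Theorem 5.** *Let $B=\max\{1,(M/d^2)^{1/6}\}$ and $\Gamma=\sqrt T/B$. On any instance with sign $\sigma$ and scales in $[1/2,1]$, Algorithm 2 with $\lambda=1$ and $\gamma_t=\Gamma H_t$ satisfies*
$$Reg(T)=O\big((d+d^{2/3}M^{1/6})\sqrt T\log T\big).$$

*Proof.* Put $D_t=|H_t-\kappa_ts_t|$. By (4), $D_t\le h_0+|\xi_t|+\sqrt2\varepsilon_t$. Lemma 2 and (5) therefore give
$$\mathbb E\sum_t\varepsilon_t^2=O(d\log T),\qquad \mathbb E\sum_tD_t^2=O(h_0^2T\log T). \tag{7}$$

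Since $s_t\le2(H_t+D_t)$ and $H_t\ge h_0$, the first term of Lemma 3 is at most $(2d/\Gamma)(1+D_t/h_0)$.

If $D_t\le H_t/2$, then $s_t\ge H_t/2$, and the minimum in Lemma 3 is at most $2\Gamma\varepsilon_t^2$. Otherwise $H_t\le H_t^2/h_0\le4D_t^2/h_0$, and the minimum is at most $4\varepsilon_tD_t\sqrt{\Gamma/h_0}$.

Summing, and using Cauchy–Schwarz with (7),
$$Reg(T)=O\Big(\big(dT/\Gamma+d\sqrt T+d\Gamma+\sqrt{d\Gamma h_0T}\big)\log T\Big).$$
As $d+M\le2d^2B^6$, we have $h_0T\le\sqrt2\,dB^3\sqrt T$. Each of the four terms is thus $O(dB\sqrt T)$. □

**Remark 1.** These theorems address the recalibration question of [3] at the level of worst-case regret. With a floor, no recalibration rounds are needed. Without one, up to $d^2$ machines can be served at the single-machine rate.

## IV. Computational Lower Bounds

A *noisy $p$-XOR sample* for a secret $z\in\{\pm1\}^N$ consists of a uniform $p$-subset $I\subseteq[N]$ and a label in $\{\pm1\}$ with mean $\rho\prod_{i\in I}z_i$. A *null sample* has a uniform label instead.

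**Assumption (noisy XOR).** *For every $D$ there are $p\ge3$ and a rational $\rho\in(0,1)$ with the following property. No randomised polynomial-time algorithm distinguishes $N^D$ independent samples for a uniform secret from $N^D$ null samples, with error tending to zero as $N\to\infty$.*

This is a weak form of the sparse LPN assumption, which goes back to [21]. Known polynomial-time attacks need roughly $N^{p/2}$ samples, in agreement with sum-of-squares lower bounds [22].

**Theorem 6.** *Assume noisy XOR. Fix $\eta\in(0,1/2]$, constants $C,c_0>0$, and a rational $\alpha\in(0,1]$. Consider two-armed instances fixed in advance, with $M=\lceil T^\alpha\rceil$, scales in $[1-\eta,1]$, rewards in $\{\pm1/2\}$ and drift $S\le d^{-C}$. No learner running in time $\mathrm{poly}(d,T)$ guarantees*
$$Reg(T)\le d^CT^{-c_0}R$$
*in any of the following cases:*

1. *$R=\sqrt{MT}$, with no sign condition;*
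2. *$R=M^{1/6}\sqrt T$, with either given sign $\sigma$;*
3. *$R=\sqrt{T/h}$, with either given sign, $\alpha=1$, and floor $h=T^{-\beta}$ for a fixed rational $\beta\in(0,1/3]$.*

On all these instances, EXP4 [8] over the greedy policies of a $1/T$-net of the unit ball has regret $O(\sqrt{dT\log T})$. The obstruction is therefore computational.

The proof uses small changes of scale to erase all low-degree evidence about $\theta$. Related moment-matching constructions give statistical-query lower bounds for Massart noise [23], and XOR assumptions were used for halfspaces in [24]. Here we must also simulate repeated pulls on each machine, and control an informative arm that the reduction cannot simulate exactly. Apart from the model's symbols, notation in this section is local.

### A. Scales That Hide the Parameter

For $u\in\{\pm1\}^k$, let $\bar u$ be the average of its entries and let $u^A=\prod_{i\in A}u_i$. We may take $\eta$ rational.

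**Lemma 7.** *Fix $\eta$, $p$ and $J$. For all large $k$ and all $|w|\le1/k$, put $q(u)=1-\bar u+w$. There is a random $\kappa\in[1-\eta,1]$, with law depending on $u$, such that*
$$\mathbb E[(\kappa q(u))^j\mid u]=\mu_j+\sum_{|A|\ge p^2}c_{j,A}u^A\qquad(1\le j\le J).$$
*The coefficients are at most $3^J$ in absolute value, and are computable in polynomial time from rational $w$.*

*Proof.* Choose distinct rationals $y_0,\dots,y_J\in[1-3\eta/4,\,1-\eta/4]$, and let $\mu_j$ be the average of their $j$th powers. Let $\mathcal T=\{u:|\bar u|\le\eta/8\}$. For uniform $u$, Hoeffding's inequality gives $\epsilon:=\Pr(u\notin\mathcal T)\le2e^{-k\eta^2/128}$.

We first find polynomials $P_j$ of degree below $p^2$ such that
$$\mathbb 1_{\mathcal T}P_j+\mathbb 1_{\mathcal T^c}(q^j-\mu_j) \tag{8}$$
has no Fourier coefficient of degree below $p^2$. This is a square linear system with at most $k^{p^2}$ unknowns. Its matrix $\mathbb E[\mathbb 1_{\mathcal T}u^Au^{A'}]$ is entrywise within $\epsilon$ of the identity, and its right side is entrywise at most $2\cdot3^J\epsilon$ in absolute value. Once $k^{p^2}\epsilon\le1/2$, it has a solution with $\|P_j\|_\infty\le4\cdot3^Jk^{p^2}\epsilon$. This bound tends to zero with $k$, uniformly in $w$.

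Next solve the Vandermonde system $\sum_i\phi_i(u)y_i^j=P_j(u)$ for $0\le j\le J$, with $P_0=0$. For large $k$, the numbers $1/(J+1)+\phi_i(u)$ form a probability vector.

For $u\in\mathcal T$, set $\kappa=y_i/q(u)$ with these probabilities. There $|q(u)-1|\le\eta/4$, so $\kappa\in[1-\eta,1]$. For $u\notin\mathcal T$, set $\kappa=1$. Then $\mathbb E[(\kappa q)^j\mid u]-\mu_j$ equals (8). The coefficient bound follows from $|\kappa q|\le3$. □

### B. Proof of Theorem 6

Suppose that such a learner exists. We may take $C$ to be an integer.

*1) Parameters:* Choose a rational $\xi\in(0,c_0/4)$, with $\xi<\beta$ in case 3. Put
$$d=N+1,\quad T=N^D,\quad n=T/M,\quad \delta=M^{-\xi}/\sqrt n.$$
Choose the integer $D$ so that $M^{-\xi}\le N^{-C-2}$ and all powers of $T$ and $M$ used below are integer powers of $N$. Take $p,\rho$ from the assumption for exponent $D+2$, and $k$ from Lemma 7 with $J=D$. These are constants as $N\to\infty$. Set:

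| Case | $w$ | $\tau$ |
|---|---|---|
| 1 (use $\sigma=1$) | $-1/k$ | $1$ |
| 2 | $M^{-1/3}$ | $1/2$ |
| 3 | $2T^{\xi-\beta}$ | $T^{(3\beta-1)/2-2\xi}$ |

For large $N$ we have $|w|\le1/k$. In cases 2 and 3 we also have $\tau\le1/2$ and $\tau^2w^3M\le1$. In every case $|w|M\to\infty$ and $\delta\tau|w|T=\Omega(T^{-2\xi}R)$. The assumed guarantee therefore implies
$$Reg(T)=o(\delta\tau|w|T). \tag{9}$$

*2) The instance:* Fix $z\in\{\pm1\}^N$. Each machine serves $n$ consecutive rounds. It has an independent uniform *context*, consisting of $k$ distinct indices $i_1,\dots,i_k\in[N]$ and $k$ signs $\chi_1,\dots,\chi_k$. Put $u_j=\chi_jz_{i_j}$, so that $u$ is uniform on $\{\pm1\}^k$. Draw the machine's scale from Lemma 7. Its two arms have unscaled means
$$\ell_1=\delta\sigma q(u),\qquad \ell_2=\delta(\sigma-\tau)q(u)+2\delta\tau\max\{w,0\}. \tag{10}$$
Rewards are independent $\pm1/2$ variables with means $\kappa\ell_1$ and $\kappa\ell_2$.

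To realise (10), let $v=\frac1k\sum_j\chi_j\mathbf e_{i_j}$, so that $\langle z,v\rangle=\bar u$. Take $\theta=\frac12(1,N^{-C-1/2}z)$ and $\hat\mu=(1,0,\dots,0)$. Each mean in (10) has the form $a_0+a_1\bar u$ with $a_0,a_1=O(\delta)$, and is realised by the arm $2(a_0,\,a_1N^{C+1/2}v)$. These arms can be computed without $z$.

For large $N$, all norms are at most one and $S\le d^{-C}$. In cases 2 and 3, both $\sigma\ell_1$ and $\sigma\ell_2$ are at least $\delta w/2$, which equals $h$ in case 3. So every realisation is a permitted instance, and (9) holds on average over them.

*3) Low regret identifies special machines:* Call a machine *special* if $u=(1,\dots,1)$. From (10),
$$\ell_2-\ell_1=\delta\tau\big(|w|-(1-\bar u)\big).$$
This equals $\delta\tau|w|$ on special machines and is at most $-\delta\tau/k$ on the others. Put $n_0=\lfloor2^{-k-1}|w|T\rfloor$.

By (9), the expected number of pulls of arm 2 on non-special machines is $o(n_0)$. The expected number of pulls of arm 1 on special machines is $o(T)$. With probability $1-o(1)$, special machines serve at least $\frac34 2^{-k}T$ rounds. By Markov's inequality, for any fixed $\epsilon_0>0$ the following event has probability $1-o(1)$:

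> $E$: arm 2 is pulled at least $n_0$ times, and at most $\epsilon_0n_0$ of its first $n_0$ pulls are on non-special machines.

Define the *simplified* instance by deleting the last term of (10) from the reward law, while showing the learner the same arms. In case 1 nothing changes. In the other cases, condition on all contexts and scales, and stop at the $n_0$th pull of arm 2 or at round $T$. All means are $o(1)$, so the chain rule bounds the KL divergence between the two stopped transcripts by
$$O(n_0\delta^2\tau^2w^2)=O(\tau^2w^3M^{1-2\xi})=o(1).$$
By Pinsker's inequality, $E$ has probability $1-o(1)$ in the simplified instance too.

*4) Contexts from XOR samples:* We are given samples on $N+1$ variables. Suppose for now that $z_{N+1}$ is known. Samples avoiding index $N+1$ are $p$-XOR samples on $[N]$. Samples containing it yield $(p-1)$-XOR samples.

Let $\mathcal A=\{A\subseteq[k]:|A|\ge p^2\}$. For each $A\in\mathcal A$, fix nonnegative integers $i,j$ with $|A|=ip+j(p-1)$, and put $\rho_A=\rho^{i+j}$. Build each machine's context from fresh samples as follows.

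- Draw $A$ uniformly from $\mathcal A$.
- Take $i$ samples of arity $p$ and $j$ of arity $p-1$, redrawing all of them until their supports are disjoint.
- Place their indices in the positions of $A$, in uniformly random order. Fill the other positions with uniform distinct unused indices.
- Draw uniform signs $\chi$. Let $Y$ be the product of the sample labels and $\chi^A$.

By symmetry, the context is uniform and independent of $A$. For XOR samples, $\mathbb E[Y\mid\text{context},A]=\rho_Au^A$. For null samples, $Y$ is an independent uniform sign. The construction uses $O(NM)$ samples in expectation, hence at most $N^{D+2}$ with probability $1-o(1)$.

For $1\le j\le J$, put $Z_j=\mu_j+|\mathcal A|\,c_{j,A}Y/\rho_A$. Then $Z_j=O(1)$, and for XOR samples Lemma 7 gives
$$\mathbb E[Z_j\mid\text{context}]=\mathbb E[(\kappa q)^j\mid u]. \tag{11}$$

*5) Rewards from one label:* Encode a machine's $2n$ potential rewards as $\zeta/2$, with $\zeta\in\{\pm1\}^{2n}$. Let $b_l=2\delta\sigma$ for the entries of arm 1, and $b_l=2\delta(\sigma-\tau)$ for those of arm 2. In the simplified instance, the density of $\zeta$ given the context, relative to the uniform law, is
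$$\mathbb E\Big[\prod_l(1+\kappa q\,b_l\zeta_l)\,\Big|\,u\Big]=1+\sum_{j\ge1}\mathbb E[(\kappa q)^j\mid u]\,Q_j(\zeta). \tag{12}$$
Here $Q_j$ is the $j$th elementary symmetric polynomial in the $b_l\zeta_l$. Under the uniform law it has mean zero and $\|Q_j\|_2\le\|b\|^j$, where $\|b\|=O(\delta\sqrt n)=O(N^{-2})$. So the terms of (12) with $j>J$ have total $L^1$ norm $O(N^{-2J-2})$.

Let $W=\sum_{j=1}^JZ_jQ_j$, and let $\bar W$ be $W$ clipped to $[-1/N,1/N]$. Draw a uniform $\zeta$ and keep it with probability $1/2+\bar W(\zeta)$. Otherwise replace it by a fresh uniform vector. Given $(A,Y)$, the result has density
$$1+\bar W-\mathbb E_\zeta\bar W\ \in\ [1-2/N,\ 1+2/N]. \tag{13}$$

Hypercontractivity states that $\|P\|_r\le(r-1)^{J/2}\|P\|_2$ for $r\ge2$ and every polynomial $P$ of degree at most $J$ on the cube [25, Thm. 9.21]. Since $\|W\|_2=O(N^{-2})$,
$$\mathbb E_\zeta|W-\bar W|\le N^J\,\mathbb E_\zeta|W|^{J+1}=O(N^{-J-2}).$$
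As $\mathbb E_\zeta W=0$, the density (13) is within $O(N^{-J-2})$ of $1+W$ in $L^1$. By (11), its average over $(A,Y)$ given the context is within $O(N^{-J-2})$ of (12).

There are $M\le N^J$ machines. So for XOR samples, the simulated contexts and rewards are jointly within total variation $o(1)$ of the simplified instance. This holds for every $z$, and $E$ again has probability $1-o(1)$.

*6) The distinguisher:* Run the learner on the simulation. Reject if it pulls arm 2 fewer than $n_0$ times. Otherwise let $n_m$ count how many of the first $n_0$ such pulls fall on machine $m$. Let $\bar\rho>0$ be the average of $\rho_A$ over $\mathcal A$, and accept if
$$\Lambda=\frac1{n_0}\sum_{m=1}^Mn_mY_m\ge\frac{\bar\rho}2.$$

Condition on $z$, all contexts, all potential rewards and the learner's coins. This fixes the $n_m$, and the $Y_m$ remain independent. By (13) and Bayes' rule, the mean of each $Y_m$ is within $O(1/N)$ of its mean given only $z$ and the context. Since $n_m\le n$, the variance of $\Lambda$ is at most $n/n_0=o(1)$.

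For null samples, $\Lambda$ has conditional mean $o(1)$, so we reject with probability $1-o(1)$. For XOR samples, $Y_m$ has conditional mean $\bar\rho+o(1)$ on special machines. Take $\epsilon_0=\bar\rho/8$. On $E$, the conditional mean of $\Lambda$ is then at least $3\bar\rho/4-o(1)$, so we accept with probability $1-o(1)$.

Finally, run the test for both values of $z_{N+1}$ and accept if either run accepts. This takes polynomial time and has error $o(1)$, contradicting the assumption. □

**Remark 2.** Adding $1/2$ to every reward in case 1 gives rewards in $\{0,1\}$ with means $1/2+\kappa_t\langle\theta,x\rangle$, all close to $1/2$. For positive rewards bounded away from zero, a latent offset alone is tractable [13], and a latent scale alone is tractable by Theorem 4. Under noisy XOR, allowing both rules out regret $\mathrm{poly}(d)\,T^{1-c_0}$ in polynomial time.

## V. Conclusions

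For rewards with a known sign and a constant floor, latent scaling does not raise the minimax rate beyond a logarithmic factor. That rate is attainable in polynomial time with a new scale in every round. Without the floor, $M$ machines cost a factor $M^{1/6}$, and without the sign they cost $M^{1/2}$. Under noisy XOR, neither exponent can be improved by an efficient learner, even one whose warm start has inverse-polynomial drift.

The lower bounds fix the exponents of $M$ and $T$, but not the power of $d$, and they use noise of both signs. The dependence on the floor is shown to be optimal only for $M=T$. The joint dependence on $M$ and $h$ remains open.
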